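\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Orthogonal Decomposition of Linear Vector Fields Using a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of Liu's theorem that every linear vector field on $\mathbb{R}^n$ is the sum of a curl-free and a divergence-free linear vector field which are orthogonal at each point. In matrix terms, for every real square matrix $F$ the Riccati equation $GF+F^TG=2G^2$ has a real symmetric solution with the same trace as $F$. The proof starts from a homogeneous linear system with one more unknown than equations. Any nonzero solution of that system either gives $G$ at once or lowers the dimension. No eigenvalues, Jordan or Schur forms, solvability theorems for Sylvester or Riccati equations, or limits are used. The argument extends to a symmetric positive definite weight, and shows that $G$ can be taken rational when $F$ and the weight are rational.
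\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

The stability of an equilibrium is usually established by exhibiting a \emph{Lyapunov function} (LF), and for a gradient system the potential is the obvious candidate. It remains a candidate when one adds a divergence-free field that is everywhere orthogonal to the gradient, because the added motion stays within the level sets. Suda \cite{Suda1} calls such a splitting of a vector field a \emph{strictly orthogonal Helmholtz--Hodge decomposition}, and both he and Liu \cite{Liu} use it to construct LFs. The difficulty is to know that it exists. Liu's results for nonlinear systems are conditional, but for linear systems the question is settled completely by \cite[Theorem 8]{Liu}: the decomposition exists for $\dot{x}=Fx$ whatever the real matrix $F$ may be. That theorem is our subject.

Several special cases were known earlier. When $F$ is Hurwitz, the decomposition comes from inverting the solution of a \emph{Lyapunov equation}, a familiar fact for Ornstein--Uhlenbeck processes (see, e.g., \cite[Section 6]{Qian}). The factorization of linear drifts by Kwon, Ao and Thouless \cite{KAT} is closely related. Suda \cite{Suda2} reduced the linear problem to an \emph{algebraic Riccati equation} with a trace constraint, and solved it for normal matrices and for $2\times2$ matrices. The obstacle in the general case is that the Lyapunov equation can be unsolvable when $\lambda_i+\lambda_j=0$ for some eigenvalues $\lambda_i,\lambda_j$ of $F$, where $i=j$ is allowed.

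Liu's proof has two stages. The first treats matrices with no such pair of eigenvalues. It combines the description of Riccati solutions by \emph{Jordan chains} of a $2n\times2n$ matrix, a trace formula for those solutions, the unique solvability of a \emph{Sylvester equation}, and a criterion for a solution to be real. The second stage removes the offending eigenvalues in pairs and separates them from the others by a reordered \emph{real Schur form}. Lee and Trutnau \cite{LT} recently extended the theorem to a positive definite weight, in their study of invariant measures of diffusions. They adapt Liu's method and also pass through the real Schur form. These are the only proofs for arbitrary $F$ that we know of.

In this paper, both stages are replaced by one short induction. We multiply the right-hand side of the Lyapunov equation by an unknown scalar, so that a nonzero solution exists simply by counting unknowns. An invertible solution yields the decomposition, and a singular one reduces the problem to its kernel. Two ingredients are not ours: passing from a Lyapunov to a Riccati equation by inversion, and padding a smaller Riccati solution with zeros. Both are standard and occur in \cite{Liu}, where the discarded block also has trace zero; see \cite{AF} for their discrete-time forms. What appears to be new in this problem is the extra scalar, together with the observation that a singular solution itself supplies the block to be discarded. This makes all analysis of the spectrum unnecessary.

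Section \ref{Sec2} puts the problem in matrix form and motivates the approach. Section \ref{Sec3} contains the whole proof of Liu's theorem. Section \ref{Sec4} extends the argument to weighted equations over subfields of $\mathbb{R}$, and Section \ref{Sec5} concludes.

\section{A dimension count based approach}\label{Sec2}

Let $n\ge1$ and $F\in\mathbb{R}^{n\times n}$, and split the vector field of the system $\dot{x}=Fx$ into
\begin{equation}\label{VFD}
g(x)=Gx\quad\text{and}\quad h(x)=(F-G)x.
\end{equation}
The field $g$ is curl-free exactly when $G$ is symmetric. In that case
\begin{equation*}
2\left<g(x),h(x)\right>=x^T(GF+F^TG-2G^2)x,\qquad \operatorname{div}h=\tr F-\tr G.
\end{equation*}
Hence, as in \cite{Suda2,Liu}, the task is to find a symmetric matrix $G$ with
\begin{equation}\label{ARE}
GF+F^TG=2G^2\quad\text{and}\quad\tr G=\tr F.
\end{equation}
The zero matrix always satisfies the first equation, so the whole difficulty lies in meeting the second as well.

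If $G$ is invertible, the first equation in \eqref{ARE} says that $X=G^{-1}$ solves the Lyapunov equation $FX+XF^T=2I$. For symmetric $X$ this is a square linear system, and it may be inconsistent. We therefore work with the homogeneous system
\begin{equation}\label{HLE}
FX+XF^T=2cI,
\end{equation}
in which both the symmetric matrix $X$ and the scalar $c$ are unknown. A small example shows that its solutions are useful even when $c$ is forced to vanish.

\begin{Example}\label{Exa1}
Take $F=\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$, a matrix that also appears in \cite[Example 2]{Liu}. For $X=\left(\begin{smallmatrix}p&q\\q&s\end{smallmatrix}\right)$, equation \eqref{HLE} reads
\begin{equation*}
\begin{pmatrix}2(p+q)&q+s\\q+s&0\end{pmatrix}=2cI.
\end{equation*}
Thus $c=0$ and $X$ is a multiple of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, whose kernel is spanned by $u=(1,1)^T/\sqrt2$. Compressing $F$ to this kernel loses none of its trace, since $u^TFu=1=\tr F$. The compressed, one-dimensional problem has the solution $1$, and extending it by zero gives $G=uu^T$. Indeed $GF=G=G^2$ and $\tr G=1$, so \eqref{ARE} holds.
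\end{Example}

\section{Existence for linear systems}\label{Sec3}

We now show that any nonzero solution of \eqref{HLE} will serve, for any $F$.

\begin{Theorem}[Liu \cite{Liu}]\label{Thm1}
For every $F\in\mathbb{R}^{n\times n}$ there is a real symmetric matrix $G$ such that $GF+F^TG=2G^2$ and $\tr G=\tr F$.
\end{Theorem}

\begin{proof}
We use strong induction on $n$. For symmetric $X$, both sides of \eqref{HLE} are symmetric, so \eqref{HLE} consists of $n(n+1)/2$ homogeneous linear equations in $n(n+1)/2+1$ unknowns. Fix a nonzero solution $(X,c)$. Then $X\ne0$, since $X=0$ would force $c=0$.

\emph{Case 1: $X$ is invertible.} This is always so when $n=1$. Put $G=cX^{-1}$, which is symmetric. Multiplying \eqref{HLE} on the right by $X^{-1}$ gives
\begin{equation*}
F+XF^TX^{-1}=2G.
\end{equation*}
Taking traces gives $\tr F=\tr G$. Multiplying on the left by $G$ instead, and using $GX=cI$, gives $GF+F^TG=2G^2$.

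\emph{Case 2: $X$ has rank $r$ with $0<r<n$.} Equations \eqref{ARE} and \eqref{HLE} are preserved when $F$, $X$ and $G$ are conjugated by the same orthogonal matrix. We may therefore use an orthonormal basis whose last $n-r$ vectors span $\ker X$, and write
\begin{equation}\label{Blocks}
X=\begin{pmatrix}Y&0\\0&0\end{pmatrix},\qquad F=\begin{pmatrix}A&B\\C&D\end{pmatrix},
\end{equation}
where $Y$ and $A$ are $r\times r$ and $Y$ is invertible. Equation \eqref{HLE} becomes
\begin{equation}\label{BlockEq}
\begin{pmatrix}AY+YA^T&YC^T\\CY&0\end{pmatrix}=2cI.
\end{equation}
The lower right, lower left and upper left blocks give, in turn,
\begin{equation}\label{Three}
c=0,\qquad C=0,\qquad A=-YA^TY^{-1}.
\end{equation}
The last identity implies $\tr A=0$, so $\tr D=\tr F$. By induction there is a symmetric $G_1$ with $G_1D+D^TG_1=2G_1^2$ and $\tr G_1=\tr D$. Put $G=\diag(0,G_1)$. Then $\tr G=\tr F$, and $GF=\diag(0,G_1D)$ because $C=0$. Adding the transpose gives $GF+F^TG=\diag(0,2G_1^2)=2G^2$.
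\end{proof}

\begin{Remark}\label{Rem1}
By \eqref{ARE}, the function $V(x)=-\frac12x^TGx$ satisfies $\dot V=-\Vert Gx\Vert^2$ along the solutions of $\dot x=Fx$. Suppose that $F$ is Hurwitz. Then Case 2 cannot occur, since $A$ would be a Hurwitz matrix of trace zero. Also $c\ne0$, since $\tr G=\tr F<0$. So the matrix $G$ constructed above is invertible, and for $x\neq0$
\begin{equation*}
\dot V(x)<0\quad\text{and}\quad V(x)=\int_0^\infty\Vert Ge^{tF}x\Vert^2\,\mathrm{d}t>0.
\end{equation*}
The construction thus returns a strict LF for every asymptotically stable linear system.
\end{Remark}

\section{Existence for weighted equations}\label{Sec4}

The same induction proves the weighted theorem of Lee and Trutnau \cite{LT}, which is the existence of a real symmetric solution of \eqref{WARE} below. It also keeps track of the field containing the entries, and refines the trace condition to an identity of characteristic polynomials.

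\begin{Theorem}\label{Thm2}
Let $K$ be a subfield of $\mathbb{R}$, and let $F,M\in K^{n\times n}$ with $M$ symmetric and positive definite. Then there is a symmetric $G\in K^{n\times n}$ such that
\begin{equation}\label{WARE}
GF+F^TG=2GMG\quad\text{and}\quad\tr(MG)=\tr F,
\end{equation}
and such that $2MG-F$ and $F$ have the same characteristic polynomial.
\end{Theorem}

\begin{proof}
The last assertion implies the trace condition, so we need not check the latter. We again use strong induction on $n$. Counting unknowns over $K$ gives a symmetric $X\in K^{n\times n}$ and $c\in K$, not both zero, with $FX+XF^T=2cM$. Since $M\ne0$, we have $X\ne0$.

If $X$ is invertible, as it is for $n=1$, put $G=cX^{-1}$. Then $2MG-F=XF^TX^{-1}$, which has the characteristic polynomial of $F$. Multiplying this identity on the left by $G$ gives the first equation in \eqref{WARE}.

If $X$ has rank $r$ with $0<r<n$, choose an invertible $P\in K^{n\times n}$ such that the last $n-r$ columns of $P^T$ span $\ker X$. The substitution
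\begin{equation*}
(F,X,M,G)\mapsto\left(PFP^{-1},\,PXP^T,\,PMP^T,\,(P^T)^{-1}GP^{-1}\right)
\end{equation*}
and its inverse preserve the hypotheses, the equation for $X$, and the conclusions. So we may assume \eqref{Blocks}, and partition $M=(M_{ij})$ in the same way. Now \eqref{BlockEq} holds with $2cM$ on the right. The block $M_{22}$ is positive definite, hence nonzero, and \eqref{Three} follows as before. Let $G_1$ be the matrix given by induction for the pair $(D,M_{22})$, and put $G=\diag(0,G_1)$. Then
\begin{equation*}
GF+F^TG=\diag(0,2G_1M_{22}G_1)=2GMG
\end{equation*}
and
\begin{equation*}
2MG-F=\begin{pmatrix}-A&2M_{12}G_1-B\\0&2M_{22}G_1-D\end{pmatrix}.
\end{equation*}
The first diagonal block has the characteristic polynomial of $A$ by \eqref{Three}, and the second has that of $D$ by induction. Since $C=0$, the product of these polynomials is the characteristic polynomial of $F$.
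\end{proof}

\begin{Remark}\label{Rem2}
Taking $K=\mathbb{Q}$ and $M=I$ shows that a linear system with rational coefficients has an orthogonal decomposition \eqref{VFD} with rational coefficients, even if its eigenvalues are irrational. The proof finds one exactly in at most $n$ rounds, each using only Gaussian elimination and matrix multiplication.
\end{Remark}

\section{Conclusions}\label{Sec5}

Liu's existence theorem for linear systems has been proved for all real square matrices from the fact that a homogeneous linear system with more unknowns than equations has a nonzero solution. The remaining steps are one matrix inversion and one $2\times2$ block computation. The same steps handle a symmetric positive definite weight, and produce a solution with entries in the field generated by the data. The argument is specific to linear vector fields, and we make no claim about existence for nonlinear ones.

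\end{document}
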